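# Constant-Factor Optimality of Information Gain for Noisy Interactive Search on Trees with Error Rates Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search locates a hidden node of a hierarchy by asking workers whether it is reachable from chosen nodes. In the noisy version of Cong et al. (KDD 2022), the target has a known prior, each query has its own known error rate, and answers are independent. We analyze the policy that always asks the query with the largest information gain, assuming that all error rates lie in $[e_0,1/2)$ for a fixed $e_0>0$.

On every tree, this policy with a threshold stopping rule has Bayes risk within a constant factor of the optimum. For every $\varepsilon$ and $\eta>0$, a suitable threshold gives error at most $(1+\eta)\varepsilon$ at a constant times the expected cost of the best strategy with error $\varepsilon$. The constants depend only on $e_0$ and $\eta$. They do not depend on the tree, the prior, $\varepsilon$, or how close the error rates are to $1/2$.

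On a directed acyclic graph with $n$ nodes, out-degree $d$ and largest error rate $e^*$, the same selection rule reaches error $\varepsilon$ with $O\big((1-2e^*)^{-2}d\,(1+\log_d n+\log(1/\varepsilon))\big)$ expected queries. For $\varepsilon\le1/12$, this is the best possible bound in these parameters.

**KEYWORDS:** Crowdsourcing; Interactive Graph Search; Information Gain; Approximation Algorithms

## 1 INTRODUCTION

Large labeled datasets are often organized by a taxonomy that no single annotator knows in full. Interactive graph search (IGS), introduced by Tao et al. [21], reduces labeling to questions such as "does this image show a mammal?". Each question asks whether the unknown label, called the target, is reachable from a chosen node. Every answer is paid for, so the aim is to ask few questions.

Workers make mistakes, and some questions are much harder than others. Cong et al. [8] therefore gave each node its own error rate and asked for the cheapest strategy with error at most $\varepsilon$ under a given prior. They proposed a Bayesian greedy algorithm for trees. For error rates bounded away from zero, their bound on its cost has order
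$$(1-2e^*)^{-2}\,d^2\,\varepsilon^{-2}\log n,$$
where $d$ is the maximum degree and $e^*$ is the largest error rate. They compare this with a lower bound of $\log_2 n$. The resulting ratio grows with the degree, the required accuracy and the difficulty of the single hardest question. It leaves open whether a greedy policy can compete with the best strategy for the instance at hand.

There are reasons for doubt. A greedy policy looks one answer ahead, whereas settling a hard question takes many answers. No answer ever eliminates a candidate, so the recursive analyses of noiseless search do not apply. For general tests, the known guarantees for information gain deteriorate with the noise level [5]. We also show that the rule of [8] can lose a factor $\Omega(n/\log n)$ when error rates differ.

Nevertheless, maximizing information gain loses only a constant factor on every tree, provided the error rates are bounded away from zero. The proof measures progress by a clock that advances by $(1-2e)^2m^2$ when a query has error rate $e$ and its lighter side has posterior mass $m$. Two facts drive the analysis. On a tree, every query reduces the uncertainty of *every* split at the rate of this clock. Also, the greedy policy follows up favorable answers, so the expected cost of one clock unit is at most proportional to the highest price per unit of information paid during it. Together, these facts let us charge the greedy policy to a noiseless search plan extracted from an arbitrary noisy competitor.

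Our contributions are as follows. The first three assume a known prior, independent answers and known error rates in $[e_0,1/2)$, and their constants depend on $e_0$.

- On trees, information gain has Bayes risk within a constant factor of the optimum. It also matches the optimal cost for error $\varepsilon$ up to a factor depending on $\eta$, while making error at most $(1+\eta)\varepsilon$ (Theorem 1 and Corollary 1).
- On trees, with the stopping rule of [8] and $\varepsilon\le1/3$, it costs at most a constant times any strategy that has error at most $\varepsilon$ on every target (Theorem 2).
- On directed acyclic graphs (DAGs), its expected cost is $O\big((1-2e^*)^{-2}d\,(1+H(\pi)/\log d+\log(1/\varepsilon))\big)$, where $H(\pi)\le\ln n$ is the entropy of the prior. We prove a matching lower bound in terms of $n$ for $\varepsilon\le 1/12$ (Theorem 3 and Proposition 1).
- The constant-factor guarantee fails for the selection rule of [8]. It also fails for information gain if error rates may be zero (Proposition 2).

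When all error rates are equal, the two selection rules coincide. Theorems 2 and 3 then apply to the algorithm of [8] unchanged.

## 2 PROBLEM DEFINITION

A hierarchy is a DAG with node set $V$, $|V|=n$, whose root reaches every node. Its out-degrees are at most $d$, where $d\ge2$. Let $T_q$ be the set of nodes reachable from $q$, including $q$. The target $z$ is drawn from a known prior $\pi$, which we assume is not a point mass.

Query $q$ asks whether $z\in T_q$. Its answer is wrong with known probability $e_q$, independently each time it is asked. Except in Proposition 2(b), we assume
$$0<e_0\le e_q<1/2\qquad\text{for all }q .$$
The *sides* of $q$ are $T_q$ and $V\setminus T_q$. A query *separates* two nodes on different sides, and *splits* any set that contains two such nodes.

A strategy $\mathcal B$ chooses queries adaptively, possibly at random, then stops and outputs a node $\hat z$. Let $\operatorname{cost}(\mathcal B)$ be its expected number of queries and $\operatorname{err}(\mathcal B)=\mathbb P(\hat z\ne z)$. Both are averaged over the prior.

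**Definition 1 (Noisy IGS [8]).** *Given $\varepsilon\in(0,1)$, minimize $\operatorname{cost}(\mathcal B)$ subject to $\operatorname{err}(\mathcal B)\le\varepsilon$. The infimum is denoted by $\mathrm{OPT}(\varepsilon)$.*

We also consider the *Bayes risk* $\operatorname{cost}(\mathcal B)+L\operatorname{err}(\mathcal B)$, where $L>0$ is the penalty for a wrong label.

Table 1 collects the notation. The letter $C$ denotes positive constants depending only on $e_0$, and subscripts indicate any further dependence. Its value may change between occurrences. Entropies use natural logarithms.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $\gamma_q=1-2e_q$ | bias of query $q$ |
| $c_q=\gamma_q^{-2}$, $\ c(Q)=\sum_{q\in Q}c_q$ | price of a query and of a set of queries |
| $p_t$, $\ p_t^*$ | posterior after $t$ answers, and its largest entry |
| $\mathbb E_t$, $\ \mathbb P_z$ | expectation given $t$ answers; probability given target $z$ |
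| $m_q(t)$ | posterior mass of the lighter side of $q$ |
| $\theta=e_0/4$, $\ \kappa=e_0^3/16$ | two fixed constants |

We use optional stopping and Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever reaches $a$ with probability at most $M_0/a$.

We also use the standard change-of-measure inequality; see [14, Lemma 1]. Let $\mathbb P$ and $\mathbb P'$ arise from two assignments of correct answers that differ exactly on a set $Q$ of queries. The assignments need not correspond to targets. Suppose a strategy has finite expected cost under $\mathbb P$ and asks query $q$ a total of $N_q$ times. For any event $\mathcal E$ of the form "the strategy stops and outputs $y$",
$$\operatorname{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big)\le\sum_{q\in Q}\gamma_q\ln\frac{1-e_q}{e_q}\,\mathbb E[N_q]\le\frac1{e_0}\sum_{q\in Q}\gamma_q^2\,\mathbb E[N_q].\tag{1}$$
Here $\operatorname{kl}$ is binary relative entropy. It satisfies Pinsker's inequality $\operatorname{kl}(a,b)\ge2(a-b)^2$, and also $\operatorname{kl}(a,b)\ge a\ln(1/b)-\ln2$.

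## 3 EVOLUTION OF THE POSTERIOR

### 3.1 The Effect of One Answer

Suppose query $q_t$ is asked at step $t$. Write $e$ and $\gamma$ for its error rate and bias, $S$ for its lighter side, and $m=p_t(S)$. The answer favors $S$ with probability
$$r=e+\gamma m\in[e_0,1/2].$$
For a set $A$ of positive mass, put $r_A=e+\gamma\,p_t(S\mid A)$. Bayes' rule gives
$$\frac{p_{t+1}(A)}{p_t(A)}=\begin{cases}r_A/r&\text{with probability }r,\\ (1-r_A)/(1-r)&\text{with probability }1-r.\end{cases}\tag{2}$$
Thus $p_t(A)$ is a martingale, and $p_{t+1}(A)\le p_t(A)/e_0$. With $\Delta_t:=\gamma^2m^2$, we also have
$$\operatorname{Var}_t\big(p_{t+1}(A)\big)=\frac{\gamma^2\big(p_t(A\cap S)-m\,p_t(A)\big)^2}{r(1-r)}\le\frac{2\Delta_t}{e_0}.\tag{3}$$

### 3.2 A Clock for the Search

Define the clock $\tau_t=\sum_{i<t}\Delta_i$. *Epoch* $j$ consists of the steps with $j\le\tau_t<j+1$. Since $\Delta_t\le1/4$, no epoch is skipped, and the increments in one epoch sum to at most $2$.

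**Lemma 1.** *Suppose no query splits both $A$ and $A'$, and let $b_t=p_t(A)p_t(A')$. Then $(b_t\exp\tau_t)^{1/4}$ is a supermartingale.*

*Proof.* We may assume $b_t>0$. Say $q_t$ does not split $A$. Then $p_t(S\mid A)\in\{0,1\}$, so $|r_A-r|\ge\gamma m$. By (2),
$$\mathbb E_t\sqrt{\frac{p_{t+1}(A)}{p_t(A)}}=\sqrt{rr_A}+\sqrt{(1-r)(1-r_A)}\le\sqrt{1-(r_A-r)^2}\le\exp(-\Delta_t/2).$$
The corresponding expectation for $A'$ is at most $1$. The Cauchy–Schwarz inequality gives $\mathbb E_t(b_{t+1}/b_t)^{1/4}\le\exp(-\Delta_t/4)$. □

Let $\sigma$ be a stopping time with $b_\sigma>0$, and condition on the history at $\sigma$. A step lying $k$ epochs after $\sigma$ has $\tau_t-\tau_\sigma\ge k-1$. Ville's inequality therefore gives
$$\mathbb P\big(b_t\ge\delta b_\sigma\text{ at some }t\ge\sigma\text{ lying }k\text{ epochs after }\sigma\big)\le\big(\exp(1-k)/\delta\big)^{1/4}.\tag{4}$$

## 4 QUERY SELECTION

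### 4.1 Greedy Strategy

The *information gain* of a query is the mutual information between its answer and the target [15]. For query $q$ it equals $J_q(m_q(t))$, where
$$J_q(m)=h(e_q+\gamma_qm)-h(e_q)$$
and $h$ is binary entropy. Let $I_t=\max_qJ_q(m_q(t))$, which is always positive.

**Algorithm 1: Information gain**

```
Input: hierarchy, prior π, error rates e_q, a stopping rule
1  p ← π
2  while the stopping rule does not apply do
3      choose q maximizing J_q(m_q), breaking ties arbitrarily
4      ask q and update p by Bayes' rule
5  return a node maximizing p
```

We consider two stopping rules.

- The *confidence rule* of [8] stops when $p_t^*\ge1-\varepsilon$. Its error is at most $\varepsilon$.
- The *threshold rule* $(L,B)$ stops when $I_t<1/L$ or $t\ge B$.

On a tree, each round takes $O(n)$ operations using subtree sums. The choice of queries does not depend on the stopping rule. We therefore analyze the infinite run, of which each rule selects a prefix.

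The function $J_q$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $4\gamma_q^2\le-J_q''\le2\gamma_q^2/e_0$. Hence
$$\gamma_q^2m\le J_q(m)\le\gamma_q^2m/e_0\ \ \text{ on }[0,\tfrac12],\qquad J_q'(m)\ge\gamma_q^2\ \ \text{ on }[0,\tfrac14].\tag{5}$$
For $\lambda>0$, let $\mu_q(\lambda)$ be the largest $m\in[0,1/2]$ with $J_q(m)\le\lambda$. Then
$$\mu_q(\lambda)\le c_q\lambda,\qquad\text{and}\qquad m_q(t)\le\mu_q(\lambda)\ \text{ whenever }\lambda\ge I_t.\tag{6}$$

### 4.2 Counting Greedy Queries

The results of this subsection hold on every DAG. They rest on one observation: a favorable answer pushes the chosen query above gain levels that no query exceeded before.

**Lemma 2.** *Suppose the lighter side $S$ of $q=q_t$ has mass $m\le\theta$. Then*
$$\int_{I_t}^\infty\mathbb E_t\big(p_{t+1}(S)-\mu_q(\lambda)\big)^+\,\frac{d\lambda}{\lambda^2}\ge\kappa .$$

*Proof.* Write $\gamma=\gamma_q$. With probability $r\ge e_0$,
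$$p_{t+1}(S)=m+\gamma m(1-m)/r\ge m+\gamma m.$$
Consider $\lambda\in[I_t,\,I_t+\gamma^3m/2]$. By (5), $\mu_q(\lambda)\le m+\gamma m/2$ and $\lambda\le2\gamma^2m/e_0$. This interval alone contributes at least
$$\frac{e_0\gamma m}{2}\cdot\frac{\gamma^3m}{2}\cdot\frac{e_0^2}{4\gamma^4m^2}=\kappa .\qquad□$$

Call step $t$ *calm* if $m_q(t)\le\theta$ for all $q$.

**Lemma 3.** *Let $\sigma\le\sigma'$ be stopping times and let $s>0$. On $\{\sigma<\infty\}$,*
$$\mathbb E_\sigma\,\#\{t\in[\sigma,\sigma'):I_t\ge1/s\}\le Cs\Big(1+\mathbb E_\sigma\sum_{t\in[\sigma,\sigma')\text{ not calm}}\Delta_t\Big).$$

*Proof.* Define $\varphi(x)=3/8-2(x-1/2)^2$ on $[1/4,3/4]$, and $\varphi(x)=\min\{x,1-x\}$ elsewhere on $[0,1]$. This function is symmetric, increases on $[0,1/2]$, satisfies $\varphi(x)\le x$, and has a $4$-Lipschitz derivative. Put
$$F_\lambda(t)=\max_q\big(\varphi(p_t(T_q))-\varphi(\mu_q(\lambda))\big)^+,\qquad \Psi_t=\int_{1/s}^\infty F_\lambda(t)\frac{d\lambda}{\lambda^2}\in[0,s].$$

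Let $D_t=0$ at calm steps and $D_t=4\Delta_t/e_0$ otherwise. For every $q$,
$$\mathbb E_t\varphi(p_{t+1}(T_q))\ge\varphi(p_t(T_q))-D_t.$$
At a calm step, this holds because every lighter side keeps mass at most $1/4$, where $\varphi$ is linear. At other steps it follows from (3). By Jensen's inequality, $\mathbb E_tF_\lambda(t+1)\ge F_\lambda(t)-D_t$ for every $\lambda$. Thus $\mathbb E_t\Psi_{t+1}-\Psi_t\ge-sD_t$ at every step.

Now suppose $I_t\ge1/s$, and let $S$ be the lighter side of $q_t$, with mass $m$.

- If $m\le\theta$, then for $\lambda\ge I_t$ we have $F_\lambda(t)=0$ by (6), and $F_\lambda(t+1)\ge(p_{t+1}(S)-\mu_{q_t}(\lambda))^+$. Lemma 2 gives $\mathbb E_t\Psi_{t+1}-\Psi_t\ge\kappa-sD_t$.
- If $m>\theta$, the step is not calm, and (5) gives $\Delta_t\ge\theta e_0I_t$. Hence $sD_t\ge e_0\ge\kappa$.

Consequently, at every step,
$$\kappa\,\mathbf 1\{I_t\ge1/s\}\le\mathbb E_t\Psi_{t+1}-\Psi_t+2sD_t .$$
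Sum from $\sigma$ to $\sigma'$ up to a finite horizon, use $0\le\Psi_t\le s$, and let the horizon grow. □

In particular, for any stopping time $\sigma$,
$$\mathbb E\,\#\{t\ge\sigma\text{ in the epoch of }\sigma:\ I_t\ge1/s\}\le Cs\,\mathbb P(\sigma<\infty).\tag{7}$$

We next count the steps spent confirming a likely label. Node $z$ is the *leader* at step $t$ if $p_t(z)\ge1-\theta$. For a set $Q$ of queries, let $U_z(Q)$ contain the nodes $y\ne z$ that no query in $Q$ separates from $z$.

**Lemma 4.** *For every $z$ and $L>0$, the expected number of steps with leader $z$ and $I_t\ge1/L$ is at most*
$$C\int_0^L\min\Big\{\pi(z),\ \min_Q\Big[\frac{\pi(z)c(Q)}s+\pi(U_z(Q))\Big]\Big\}\,ds .$$

*Proof.* Put
$$G_\lambda(t)=\min_Q\Big[\sum_{q\in Q}\mu_q(\lambda)+p_t(U_z(Q))\Big].$$
This is a minimum of martingales, so it is a supermartingale. Its values lie in $[0,1]$.

Suppose $z$ is the leader and $\lambda\ge I_t$. For every query, the side avoiding $z$ is the lighter one. By (6) and a union bound, $G_\lambda(t)=1-p_t(z)$, attained at $Q=\emptyset$. Let $S$ be the lighter side of $q_t$. The choices $Q=\emptyset$ and $Q=\{q_t\}$ give
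$$G_\lambda(t+1)\le1-p_{t+1}(z)-\big(p_{t+1}(S)-\mu_{q_t}(\lambda)\big)^+ .$$
By Lemma 2, the nonnegative supermartingale $\Phi_t=\int_{1/L}^\infty G_\lambda(t)\lambda^{-2}d\lambda$ loses at least $\kappa$ in expectation at each step being counted.

Let $\sigma$ be the first step with leader $z$. The expected count is at most $\kappa^{-1}\mathbb E[\Phi_\sigma\mathbf 1_{\sigma<\infty}]$. Ville's inequality gives $\mathbb P(\sigma<\infty)\le2\pi(z)$. By (6) and optional stopping, for every $Q$,
$$\mathbb E[G_\lambda(\sigma)\mathbf 1_{\sigma<\infty}]\le\min\big\{2\pi(z),\ 2\pi(z)\lambda c(Q)+\pi(U_z(Q))\big\}.$$
Substituting $s=1/\lambda$ proves the lemma. □

Let $Q_z$ consist of the children of $z$, together with $z$ itself unless $z$ is the root. Put $W(z)=c(Q_z)$, and note that $U_z(Q_z)=\emptyset$. If $z$ is the leader and $p_t(z)<1-\varepsilon$, then $\varepsilon<\sum_{q\in Q_z}m_q(t)\le W(z)I_t$. Lemma 4 with $L=W(z)/\varepsilon$ gives
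$$\mathbb E\,\#\{t:\ 1-\theta\le p_t^*<1-\varepsilon\}\le C\Big(1+\ln\frac1\varepsilon\Big)\sum_z\pi(z)W(z).\tag{8}$$

## 5 THEORETICAL GUARANTEES ON TREES

In this section the hierarchy is a tree. We identify each non-root query with the edge to its parent; the root query is useless and is ignored. The queries separating $y$ and $z$ then form the path $[y,z]$.

A *centroid* of a node-weighted tree is a node $v$ whose removal leaves components of at most half the total weight. These components and $\{v\}$ are its *branches*.

We will also use *ball cuts*. Given edge lengths $x(q)\ge0$, a node $v$ and $\rho\ge0$, let $Q_\rho$ be the set of edges leaving the closed ball of radius $\rho$ around $v$. This cut separates $v$ from exactly the nodes at distance greater than $\rho$. Each edge $q$ belongs to it for an interval of radii of length $x(q)$, so
$$\int_0^\infty c(Q_\rho)\,d\rho=\sum_qc_q\,x(q).\tag{9}$$

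### 5.1 What Every Strategy Must Pay

Fix a strategy $\mathcal B$ of finite cost, with output $\hat z$. For $z$ in the support of $\pi$, define
$$x_z(q)=\gamma_q^2\,\mathbb E[N_q\mid z],\qquad X(z)=\sum_qc_qx_z(q),\qquad f(z)=\mathbb P_z(\hat z\ne z).$$
Thus $\operatorname{cost}(\mathcal B)=\sum_z\pi(z)X(z)$ and $\operatorname{err}(\mathcal B)=\sum_z\pi(z)f(z)$. We extend $x_z$ additively to sets of edges.

A subset $Z$ of the support is *$\beta$-resolved* if
$$\mathbb P_z(\hat z=z)-\mathbb P_y(\hat z=z)\ge\beta\qquad\text{for all distinct }y,z\in Z.$$
The set $Z_0$ of support nodes with $f(z)\le1/3$ is $1/3$-resolved, and $\pi(V\setminus Z_0)\le3\operatorname{err}(\mathcal B)$.

**Lemma 5.**

*(a) Let $y\ne z$ belong to a $\beta$-resolved set, and let $v$ be a node on the path between them. Then*
$$\max\{x_y([v,z]),\,x_z([v,y])\}\ge e_0\beta^2/2.$$

*(b) If $z\in Z_0$ and $y\ne z$, then $\mathbb P_y(\hat z=z)\ge\frac13\exp\big(-2x_z([z,y])/e_0\big)$.*

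*Proof.* For (a), take the assignment of correct answers that agrees with $z$ on $[v,z]$, with $y$ on $[v,y]$, and with both elsewhere. It differs from $y$ exactly on $[v,z]$ and from $z$ exactly on $[v,y]$. Its probability of output $z$ differs by at least $\beta/2$ from that under $\mathbb P_y$ or from that under $\mathbb P_z$. Apply (1) and Pinsker's inequality to that pair.

For (b), inequality (1) gives
$$\tfrac23\ln\big(1/\mathbb P_y(\hat z=z)\big)-\ln2\le x_z([z,y])/e_0,$$
which implies the claim. □

We now extract a noiseless search plan from $\mathcal B$. A *splitting* for $Z$ starts with the cluster $V$. It repeatedly divides a connected cluster $K$ into two by deleting an edge $q_K$, until every cluster contains at most one node of $Z$. Its *price* is
$$\sum_Kc_{q_K}\,\pi(K\cap Z),$$
summed over the divided clusters. The next proof adapts the centroid argument used for hub labelings of trees [1].

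**Lemma 6.** *Every $\beta$-resolved set $Z$ has a splitting of price at most $C_\beta\operatorname{cost}(\mathcal B)$.*

*Proof.* Put $a=e_0\beta^2/2$ and use the weights $w(A)=\pi(A\cap Z)$. We proceed in stages. In each stage, we delete a set $Q$ of edges from every cluster $K$ containing at least two nodes of $Z$. Deleting them one at a time adds at most $w(K)c(Q)$ to the price.

*Case 1: some $z\in K$ has $w(z)\ge w(K)/16$.* By Lemma 5(a) with $v=z$, all other nodes of $Z$ are at $x_z$-distance at least $a$ from $z$. By (9), some ball cut of radius less than $a$ has price at most $X(z)/a$. Delete its edges within $K$. This adds at most $16\pi(z)X(z)/a$ to the price. It isolates $z$ from the rest of $Z$, so each $z$ pays this charge at most once.

*Case 2: there is no such node.* Let $v$ be a centroid of $K$. Delete a cheapest set $Q$ of edges of $K$ that separates $v$ from weight at least $w(K)/8$.

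In both cases, every new cluster either contains at most one node of $Z$ or has weight at most $\frac{15}{16}w(K)$.

It remains to pay for Case 2. For $y,z\in K\cap Z$ in different branches of $v$, say that $y$ *covers* $z$ if $x_y([v,z])\ge a$. Two independent nodes drawn from $K$ in proportion to $w$ lie in different branches with probability at least $1/2$. By Lemma 5(a), the first covers the second with probability at least $1/4$. Hence the set $Y$ of nodes that cover weight at least $w(K)/8$ satisfies $w(Y)\ge w(K)/7$.

Fifty stages later, every cluster inside $K$ has weight at most $w(K)/14$. This includes finished clusters, because every node of $K$ has weight below $w(K)/16$. Let $Y'$ consist of the nodes of $Y$ that are then outside the cluster of $v$. We have $w(Y')\ge w(K)/14$.

For $y\in Y'$, let $E_K(y)$ be the edges of $K$ with no endpoint in the branch of $y$. Give these edges length $x_y$ and the other edges of $K$ length zero. Every node covered by $y$ is at distance at least $a$ from $v$. Thus (9) and the minimality of $Q$ give $a\,c(Q)\le\sum_{q\in E_K(y)}c_qx_y(q)$. Averaging over $Y'$,
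$$w(K)c(Q)\le\frac{14}a\sum_{y\in Y'}\pi(y)\sum_{q\in E_K(y)}c_qx_y(q).$$

Whenever a pair $(y,q)$ appears in this sum, edge $q$ lies in the cluster of $y$. Fifty stages later it does not, because the cluster of $y$ is then connected and avoids $v$. Each pair therefore appears in at most fifty stages. The total price is at most $(16+700)\operatorname{cost}(\mathcal B)/a$. □

The next lemma justifies stopping once every query has small gain.

**Lemma 7.** *Let $0<\zeta<1/4$. If $I_t<1/L$, then*
$$(1-4\zeta)(1-p_t^*)\le\sum_zp_t(z)\Big(f(z)+\frac{X(z)}{8\zeta^2e_0L}\Big).$$

*Proof.* Write $p=p_t$, $p^*=p_t^*$ and $\bar X=\sum_zp(z)X(z)$. Let $v$ be a centroid for $p$. Consider a fresh run of $\mathcal B$ under $\bar{\mathbb P}=\sum_zp(z)\mathbb P_z$. Abort it, without output, as soon as the likelihood ratio of its transcript under $\bar{\mathbb P}$ against $\mathbb P_v$ falls below $\zeta$. Call the resulting strategy $\mathcal B'$.

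The ratio is at least $\zeta$ whenever $\mathcal B'$ asks a query. So its expected cost under $\mathbb P_v$ is at most $\bar X/\zeta$. Also, $\bar{\mathbb P}(\text{abort})\le\zeta$.

If $p(v)\ge1/2$, then $p^*=p(v)$ and no abort occurs, since the ratio is always at least $p(v)$. Otherwise $p^*\le1/2$. In both cases,
$$\bar{\mathbb P}(\text{abort})\le2\zeta(1-p^*),\qquad 1-p(v)\le2(1-p^*).$$

Let $k_z$ be the right side of (1) for $\mathcal B'$, with $\mathbb P=\mathbb P_v$ and $\mathbb P'=\mathbb P_z$. Query $q$ separates $v$ from mass $m_q(t)$, and $\gamma_q^2m_q(t)<1/L$. Therefore
$$\sum_zp(z)k_z\le\frac{\bar X}{\zeta e_0L}.$$
For $z\ne v$, Pinsker's inequality and $\sqrt{k/2}\le\zeta+k/(8\zeta)$ give
$$\mathbb P_z(\mathcal B'\text{ outputs }z)\le\mathbb P_v(\mathcal B'\text{ outputs }z)+\zeta+\frac{k_z}{8\zeta}.$$
Finally, $\sum_zp(z)\mathbb P_v(\mathcal B'\text{ outputs }z)\le p^*$. Averaging over $z$ and adding the abort probability yields
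$$1-\sum_zp(z)f(z)\le p^*+4\zeta(1-p^*)+\frac{\bar X}{8\zeta^2e_0L}.\qquad□$$

### 5.2 Charging the Greedy Strategy to a Splitting

Algorithm 1 does not know the splitting and may never ask any of its edges. Lemma 1 shows that it makes progress on all of them anyway.

**Lemma 8.** *Suppose $Z$ has a splitting of price $P$, and let $0<\xi\le1$. Call step $t$ undecided if*
$$p_t(Z)-\max_{z\in Z}p_t(z)\ge\xi.$$
*The expected number of undecided steps is at most $C_\xi P$.*

*Proof.* For a divided cluster $K$, let $A_K$ and $A_K'$ be the parts of $Z$ in its two halves. Put $b_K(t)=p_t(A_K)p_t(A_K')$. The halves are disjoint and connected, so no edge splits both, and Lemma 1 applies. Each pair of nodes of $Z$ is separated in exactly one cluster, so $\sum_Kb_K(t)\le1/2$ at all times.

*Heavy clusters.* Call $K$ *heavy* at step $t$ if $p_t(K\cap Z)\ge\xi/2$. The heavy clusters form a top part of the splitting. At an undecided step, perform only the divisions of heavy clusters. Every resulting piece is either not heavy or has at most one node of $Z$. Its part of $Z$ thus has mass at most $p_t(Z)-\xi/2$. Counting the separated pairs gives
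$$\sum_{K\text{ heavy}}b_K(t)\ge\frac12\,p_t(Z)\cdot\frac\xi2\ge\frac{\xi^2}4.\tag{10}$$

*Active clusters.* A divided cluster is *born* at the first step at which it is heavy. By Ville's inequality, this happens with probability at most $2\pi(K\cap Z)/\xi$.

Let $t_j$ be the first step of epoch $j$. A cluster born in epoch $j$ is *active* from its birth to the end of that epoch. At a step $t$ of epoch $j+k$, where $k\ge1$, it is active if
$$b_K(t)>\frac{\xi^2}{8k^2}\,b_K(t_{j+1}).$$
At any step, the clusters that have been born but are inactive contribute at most $\sum_{k\ge1}\frac{\xi^2}{8k^2}\cdot\frac12\le\xi^2/8$ to (10). Moreover, $b_K(t)\le m_{q_K}(t)\le c_{q_K}I_t$. Hence, at every undecided step,
$$\frac1{I_t}\le\frac8{\xi^2}\sum_{K\text{ active}}c_{q_K}.\tag{11}$$

Apply (4) at time $t_{j+1}$. A cluster born in epoch $j$ is active at some step of epoch $j+k$ with conditional probability at most $(8k^2\exp(2-k)/\xi^2)^{1/4}$. (If $b_K(t_{j+1})=0$, it is never active again.) These probabilities are summable, so a cluster that is born is active in at most $C_\xi$ epochs in expectation.

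Let $M_j$ be the supremum of $1/I_t$ over the undecided steps of epoch $j$, or zero if there are none. By (11),
$$\sum_j\mathbb E[M_j]\le C_\xi\sum_Kc_{q_K}\pi(K\cap Z)=C_\xi P.\tag{12}$$

*Steps within an epoch.* Fix $j$ and $s=2^i$ with $i\in\mathbb Z$. Apply (7) from the first undecided step of epoch $j$ with $1/I_t>s/2$. The expected number of undecided steps of that epoch with $s/2<1/I_t\le s$ is at most $Cs\,\mathbb P(M_j>s/2)$. Summing over $i$ gives at most $4C\,\mathbb E[M_j]$. Now sum over $j$ and use (12). □

### 5.3 Main Results

**Theorem 1.** *For every $e_0\in(0,1/2)$ and $\eta\in(0,1]$, there are constants $\Lambda$ and $C_\eta$ with the following property. Take any tree, any prior, any error rates in $[e_0,1/2)$ and any $L>0$. Let $\mathcal G$ be Algorithm 1 with the threshold rule $(L,\Lambda L)$. Then every strategy $\mathcal B$ satisfies*
$$\operatorname{cost}(\mathcal G)\le C_\eta\big(\operatorname{cost}(\mathcal B)+L\operatorname{err}(\mathcal B)\big),$$
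$$\operatorname{err}(\mathcal G)\le(1+\eta)\operatorname{err}(\mathcal B)+C_\eta\operatorname{cost}(\mathcal B)/L.$$

*Proof.* We may assume $\mathcal B$ has finite cost. Put
$$R=\operatorname{cost}(\mathcal B)+L\operatorname{err}(\mathcal B),\qquad\zeta=\eta/10,\qquad\xi=\min\{\zeta^2/10,\ \theta/2\}.$$
Along the greedy run, $f_t=\sum_zp_t(z)f(z)$ is a martingale with $f_0=\operatorname{err}(\mathcal B)$. Call step $t$ *hopeless* if $f_t>1-2\zeta$. We first show that, for some $C_1\ge1$ depending only on $e_0$ and $\eta$, the infinite run satisfies
$$\mathbb E\,\#\{t\text{ not hopeless}:\ I_t\ge1/L\}\le C_1R.\tag{13}$$
Each of these steps has at least one of the following four types.

*Type 1: there is a leader.* By Lemma 4, leaders outside $Z_0$ contribute at most $CL\,\pi(V\setminus Z_0)\le CR$.

For $z\in Z_0$ and $s\in(0,L]$, use in Lemma 4 the ball cut around $z$ with lengths $x_z$ and radius $\frac{e_0}2\ln(L/s)$. By (9), the integral in that lemma is at most
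$$\frac2{e_0}\pi(z)X(z)+L\sum_{y\ne z}\pi(y)\exp\big(-2x_z([z,y])/e_0\big).$$
By Lemma 5(b), the second terms sum over $z\in Z_0$ to at most $3L\operatorname{err}(\mathcal B)$. Type 1 therefore contributes at most $CR$.

*Type 2: there is no leader, and $f_t\le\theta/6$.* Then $p_t(Z_0)\ge1-\theta/2$, so the step is undecided for $Z_0$. Lemmas 6 and 8 bound the contribution by $C_\eta\operatorname{cost}(\mathcal B)$.

*Type 3: $\xi\le p_t^*<1-\theta$ and $f_t>\theta/6$.* Let $\sigma$ be the first step with $f_t>\theta/6$. For each node $z$, let $\sigma_z$ be the first step $t\ge\sigma$ with $p_t(z)\ge\xi$. Two applications of Ville's inequality give
$$\sum_z\mathbb P(\sigma_z<\infty)\le\frac{\mathbb P(\sigma<\infty)}\xi\le\frac{6\operatorname{err}(\mathcal B)}{\theta\xi}.$$
No query splits $\{z\}$, so Lemma 1 applies to $b_t=p_t(z)(1-p_t(z))$. This quantity is at least $\xi\theta$ whenever $\xi\le p_t(z)<1-\theta$. By (4), the expected number of epochs containing such a step $t\ge\sigma_z$ is at most $C_\eta\mathbb P(\sigma_z<\infty)$. Apply (7) with $s=L$ from the first such step in each epoch. Summing over $z$ bounds the contribution by $C_\eta L\operatorname{err}(\mathcal B)$.

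*Type 4: $p_t^*<\xi$.* Let $Y$ contain the support nodes with $\mathbb P_z(\hat z=z)\ge\zeta$. Since the step is not hopeless, $p_t(Y)\ge\zeta$.

For distinct $y,z\in Y$, draw an arc $y\to z$ if $\mathbb P_y(\hat z=z)\ge\zeta/2$. All out-degrees are at most $2/\zeta$, so every subgraph has a node of total degree at most $4/\zeta$. Hence $Y$ has a partition into at most $5/\zeta$ independent sets, and each of them is $\zeta/2$-resolved. This partition does not depend on $t$.

One of these sets has posterior mass at least $\zeta^2/5\ge2\xi$, so the step is undecided for it. Applying Lemmas 6 and 8 to each set bounds the contribution by $C_\eta\operatorname{cost}(\mathcal B)$. This proves (13).

Now set $\Lambda=C_1/\zeta$. Let $N$ be the stopping time of $\mathcal G$, and let $\sigma^*$ be the first hopeless step.

*Cost.* If $L<1$, then $N=0$ because $I_0\le\ln2$. Otherwise $N\le2\Lambda L$. Ville's inequality gives $\mathbb P(\sigma^*<\infty)\le2\operatorname{err}(\mathcal B)$. Thus
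$$\mathbb E[N]\le C_1R+4\Lambda L\operatorname{err}(\mathcal B).$$

*Error.* Let $\nu=\min\{N,\sigma^*\}$, a bounded stopping time. Suppose that either $\sigma^*\le N$, or $N<\sigma^*$ and $I_N<1/L$. Then the conditional error probability of $\mathcal G$, given the history at $\nu$, is at most
$$\frac1{1-4\zeta}\sum_zp_\nu(z)\Big(f(z)+\frac{X(z)}{8\zeta^2e_0L}\Big).$$
In the first case this expression exceeds $1$. In the second it is the bound of Lemma 7.

In the remaining case, $N<\sigma^*$ and $N\ge\Lambda L$. By (13) and Markov's inequality, this has probability at most $\zeta R/L$. Optional stopping now gives
$$\operatorname{err}(\mathcal G)\le\Big(\frac1{1-4\zeta}+\zeta\Big)\operatorname{err}(\mathcal B)+C_\eta\frac{\operatorname{cost}(\mathcal B)}L .$$
The coefficient in parentheses is at most $1+\eta$. □

**Corollary 1.** *On every tree with error rates in $[e_0,1/2)$:*

*(a) For every penalty $L$, Algorithm 1 with the threshold rule of Theorem 1 for $\eta=1$ has Bayes risk at most $C$ times the optimum.*

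*(b) For every $\varepsilon\in(0,1)$ and $\eta\in(0,1]$, some threshold rule gives error at most $(1+\eta)\varepsilon$ and cost at most $C_\eta\,\mathrm{OPT}(\varepsilon)$.*

*Proof.* For (a), add the first bound of Theorem 1 to $L$ times the second.

For (b), if $\mathrm{OPT}(\varepsilon)=0$, then $\max_z\pi(z)\ge1-\varepsilon$ and any $L<1$ works. Otherwise choose $\mathcal B$ with error at most $\varepsilon$ and cost at most $2\,\mathrm{OPT}(\varepsilon)$. Apply Theorem 1 with $\eta/2$ and $L=4C_{\eta/2}\mathrm{OPT}(\varepsilon)/(\eta\varepsilon)$. □

The stopping time is nondecreasing in $L$, so any smaller $L$ that meets the accuracy in (b) also meets the cost bound. This parameter can be tuned by simulation, without asking any worker.

The confidence rule needs no tuning. It competes with strategies that are reliable on every target, which is the benchmark used in [11].

**Theorem 2.** *Take any tree with error rates in $[e_0,1/2)$, and let $\varepsilon\le1/3$. Suppose $\mathcal B$ errs with probability at most $\varepsilon$ on every target in $V$. Then Algorithm 1 with the confidence rule has prior-averaged error at most $\varepsilon$ and cost at most $C\operatorname{cost}(\mathcal B)$.*

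*Proof.* The support of $\pi$ is $1/3$-resolved. By Lemmas 6 and 8 with $\xi=\theta$, the expected number of steps without a leader is at most $C\operatorname{cost}(\mathcal B)$. The other steps are bounded by (8).

Let $\pi(z)>0$. Each $q\in Q_z$ is the only query separating $z$ from one of its neighbors. So (1) gives
$$x_z(q)\ge e_0\operatorname{kl}(1-\varepsilon,\varepsilon)\ge\frac{e_0}{10}\Big(1+\ln\frac1\varepsilon\Big).$$
Hence $W(z)(1+\ln(1/\varepsilon))\le CX(z)$, and the right side of (8) is at most $C\operatorname{cost}(\mathcal B)$. □

## 6 GENERAL HIERARCHIES AND HARD INSTANCES

### 6.1 Directed Acyclic Graphs

Let $e^*=\max_qe_q$ and $\gamma=1-2e^*$.

**Theorem 3.** *On every DAG with error rates in $[e_0,1/2)$, Algorithm 1 with the confidence rule has error at most $\varepsilon$ and expected cost at most*
$$\frac{Cd}{\gamma^2}\Big(1+\frac{H(\pi)}{\ln d}+\ln\frac1\varepsilon\Big).$$

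*Proof.* Since $W(z)\le(d+1)/\gamma^2$, inequality (8) handles the steps with a leader.

At any other step, descend from the root to a node $u$ such that $p_t(T_u)\ge1-\theta/2$ but no child of $u$ has this property. Since $p_t(u)<1-\theta$, some child $q$ satisfies $\theta/(2d)\le p_t(T_q)<1-\theta/2$. Thus $I_t\ge1/s$, where $s=2d/(\theta\gamma^2)$.

The gain $I_t$ is the expected decrease in posterior entropy, so $\mathbb E\sum_tI_t\le H(\pi)$. The expected number of steps without a leader is therefore at most $sH(\pi)$. This suffices when $d$ is bounded in terms of $e_0$. We may thus assume $d^{-1/2}\le\theta$ and $\theta\ln d\ge4\ln2$.

Steps with $\max_qm_q(t)>d^{-1/2}$ have gain at least $\gamma^2d^{-1/2}$. Their expected number is at most $\sqrt d\,H(\pi)/\gamma^2$, which is within the claimed bound.

Cover the remaining steps by disjoint phases. A phase starts at the first uncovered step $\sigma$ with $\max_qm_q(\sigma)\le d^{-1/2}$. It ends just before the next step $\sigma'$ that is not calm. By Lemma 3, each phase contains at most $Cs$ steps without a leader, in conditional expectation.

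If a phase ends, some side of a query has grown from mass at most $d^{-1/2}$ to mass above $\theta$. Hence
$$\mathrm{KL}(p_{\sigma'}\,\|\,p_\sigma)\ge\frac\theta2\ln d-\ln2\ge\frac\theta4\ln d .$$
For bounded stopping times, the expectation of this divergence equals the expected decrease in entropy. Entropy is also a supermartingale between phases. Truncating at a finite horizon and letting it grow shows that the expected number of completed phases is at most $4H(\pi)/(\theta\ln d)$. At most one phase never ends. Multiplying the expected number of phases by $Cs$ proves the theorem. □

**Proposition 1.** *Let $n>d\ge2$, $\varepsilon\le1/12$ and $e^*\in[e_0,1/2)$. There is a tree with at most $n$ nodes, out-degree $d$ and all error rates $e^*$, together with a prior, for which*
$$\mathrm{OPT}(\varepsilon)\ge\frac d{C\gamma^2}\Big(\log_dn+\ln\frac1\varepsilon\Big).$$

*Proof.* It suffices to give one instance for each term. Let $\mathcal B$ have finite cost and error at most $\varepsilon$.

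First take the largest complete $d$-ary tree with at most $n$ nodes, with the uniform prior on its leaves. Its height is $k=\Omega(\log_dn)$, and $\pi(Z_0)\ge3/4$.

Fix an internal level. Choose a uniform node $v$ on it, a uniform ordered pair of distinct children, and uniform leaves $y,z$ below these children. Both leaves lie in $Z_0$ with probability at least $1/2$. By Lemma 5(a) and symmetry, $\mathbb E\,x_y([v,z])\ge e_0/72$.

Given $y$, the path $[v,z]$ lies in a uniformly chosen one of the $d-1$ sibling subtrees, counted with their top edges. The expected total $x_y$-length of these subtrees is thus at least $(d-1)e_0/72$. For fixed $y$, the sibling subtrees at different levels are disjoint. So $\operatorname{cost}(\mathcal B)\ge k(d-1)e_0/(72\gamma^2)$.

Next take a star with $d$ leaves. Give its root $z$ prior $1/2$ and each leaf prior $1/(2d)$. Then $z\in Z_0$, and Lemma 5(b) gives
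$$\frac1{6d}\sum_q\exp\big(-2x_z(q)/e_0\big)\le\varepsilon.$$
By Jensen's inequality, $\operatorname{cost}(\mathcal B)\ge\frac{e_0d}{4\gamma^2}\ln\frac1{6\varepsilon}$. □

### 6.2 Two Hard Instances

The score $\min\{f,g\}-1$ of [8, Section 4.1] simplifies in our notation to
$$\frac{\gamma_q^2m_q^2}{r_q(1-r_q)},\q\qquad r_q=e_q+\gamma_qm_q.$$
With equal error rates, both this score and information gain select a most balanced query. With unequal rates, squaring the mass can be costly.

**Proposition 2.** *Let $\varepsilon=1/10$.*

*(a) There are trees with error rates in $[1/4,1/2)$ on which the algorithm of [8] costs $\Omega(n/\log n)\cdot\mathrm{OPT}(\varepsilon)$.*

*(b) If error rates may be zero, there are stars on which Algorithm 1, under any stopping rule with error at most $2\varepsilon$, costs $\Omega(\log n)\cdot\mathrm{OPT}(\varepsilon)$.*

*Proof.* (a) Give the root $k\ge6$ leaf children and a further child $w$, which has $k$ leaf children of its own. Use the uniform prior on the leaves, error rate $1/4$ at the leaves, and $\gamma_w=3/k$.

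As long as only $w$ has been asked, every leaf has posterior at most $1/k$ and score at most $4/(3k^2)$. The score of $w$ is at least $9/(4k^2)$ while $m_w\ge1/4$. The algorithm therefore asks $w$ until $p_t(T_w)$ leaves $[1/4,3/4]$. By (3), each answer has variance at most $18/k^2$, so this takes at least $k^2/288$ expected queries. Majority voting on the leaves reaches error $\varepsilon$ with $O(k\log k)$ queries.

(b) Take a star with $k$ noiseless leaves, each of prior $1/(20k)$, and one further leaf $w$ with $\gamma_w^2=(\ln k)/(50k)$. Give $w$ and the root prior $19/40$ each.

While all answers have been negative, each unasked noiseless leaf has gain at least $(\ln k)/(20k)$. The gain of $w$ is at most $2\gamma_w^2$, which is smaller. So if the target is $w$ or the root, Algorithm 1 asks all $k$ noiseless leaves before it asks $w$. Until then, the two targets produce identical transcripts. Error at most $1/5$ therefore requires $\Omega(k)$ expected queries. Majority voting on $w$ alone reaches error $1/10$ with $O(k/\log k)$ queries. □

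## 7 RELATED WORK

**Interactive Graph Search.** Tao et al. [21] introduced IGS. For exact answers, Lu et al. [17] showed that $\Theta(d\log_dn)$ queries are necessary and sufficient in the worst case over DAGs. Theorem 3 retains this rate, in expectation, at any fixed noise level and accuracy. The closest work is that of Cong et al. [8], from whom we take the model, the posterior update and the confidence rule. Linghu et al. [16] select queries by expected reduction in uncertainty and give a logarithmic query bound. They also learn worker expertise and query difficulty online, whereas we assume the error rates are known. To our knowledge, no earlier work proves a constant approximation ratio for noisy IGS on general trees.

**Search Trees and Noisy Binary Search.** With exact answers, minimizing the average cost on trees is NP-hard [6], and the most balanced query gives a $(1+\sqrt5)/2$-approximation [7]. For nonuniform query costs, constant ratios follow from recursive cuts and separators [4, 20]. Lemma 6 belongs to this line of work and to the study of hub labelings [1]. Posterior bisection under uniform noise originates with Horstein [13] and Burnashev and Zigangirov [3]. Later work gives bounds for paths and graphs in terms of size, degree or entropy [2, 9, 10], and for general query families under geometric conditions [19]. Our tree results instead compare with the optimum of each instance, with a separate error rate for every query.

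**Bayesian Experimental Design.** Selection by mutual information goes back to Lindley [15]. For general tests it can be far from optimal [12], and the guarantee of Chen et al. [5] depends on a noise separability parameter. Naghshvar and Javidi [18] obtain asymptotic optimality for active hypothesis testing. Gan et al. [11] obtain polylogarithmic approximation ratios that also grow as the weakest test becomes less informative. Our integration over gain levels in Lemmas 3 and 4 is similar in spirit to the prevailing-charge argument for the Gittins index [22].

## 8 CONCLUSION

For known error rates bounded away from zero, maximizing information gain has Bayes risk within a constant factor of the optimum on every tree. For Definition 1, it gives a constant-factor approximation with an arbitrarily small fixed relative slack in the error. On DAGs, the same selection rule attains the optimal dependence on size, out-degree, noise and accuracy, for error at most $1/12$. We have not optimized the constants. Determining their true size, and obtaining comparable guarantees when the error rates must be learned, remain open.
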